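# A short proof of the Q-linear convergence of the iterative soft thresholding algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Hu, Li and Yao proved that the iterative soft thresholding algorithm (ISTA) for the $\ell_1$ regularized least squares problem converges Q-linearly when an orthogonal sparsity pattern (OSP) holds at its limit. We give a short, self-contained proof of their theorem, strong convergence included, in finite or infinite dimension. As in their work, the weights are bounded away from zero and the step sizes vary in a compact subinterval of $(0,2/\|K\|^2)$, where $K$ is the bounded linear operator of the problem. The proof needs neither the OSP nor any condition on the initial point. Earlier proofs of linear convergence for arbitrary $K$ rest on error bound theorems. This one uses one inequality, a comparison of signs, and compactness in finite dimension.

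**Keywords:** Iterative soft thresholding algorithm; Q-linear convergence; Fejér monotonicity; Sign identification

**Mathematics Subject Classification:** 65K05, 46N10, 65J22

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $l_N^2$ stands for $\mathbb{R}^N$ if $N\in\mathbb{N}$ and for the real sequence space $l^2$ if $N=\infty$. Given $h\in H$ and a bounded linear operator $K:l_N^2\to H$, the $\ell_1$ regularized least squares problem is

$$\min_{u\in l_N^2}\ F(u):=\frac12\|Ku-h\|^2+\sum_{k=1}^N\omega_k|u_k|, \tag{1.1}$$

with weights

$$\omega_k\ge\underline{\omega}>0\quad\text{for all }k. \tag{1.2}$$

It is a basic model for sparse solutions of linear inverse problems. A standard method for solving it is the iterative soft thresholding algorithm (ISTA); see [5, 6].

**Algorithm 1.** Starting from $u^0\in l_N^2$, compute

$$u^{n+1}:=\mathbf{S}_{s_n\omega}\big(u^n-s_nK^*(Ku^n-h)\big),\qquad n=0,1,2,\dots,$$

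where $(\mathbf{S}_{s\omega}(x))_k:=\operatorname{sign}(x_k)\,(|x_k|-s\omega_k)_+$.

We impose the usual restriction on the step sizes:

$$0<\underline{s}\le s_n\le\overline{s}\quad\text{for all }n,\qquad \overline{s}\,\|K\|^2<2. \tag{1.3}$$

Strong convergence of the ISTA in Hilbert space goes back to Daubechies, Defrise and De Mol [5]. Linear rates were obtained in [4, 8, 11] under injectivity or strict complementarity conditions. Zhang, Hu, Li and Yao [13] weakened these conditions as follows. Let $u^*$ be the limit of the iterates, let $J:=\{k:|(K^*(Ku^*-h))_k|=\omega_k\}$, and write $E_I$ for the space of vectors supported in $I$.

- OSP: There is a set $I$ with $\{k\in J:u_k^*=0\}\subseteq I\subseteq J$ such that $K$ is injective on $E_I$ and $K(E_I)\perp K(E_{J\setminus I})$.

Their main result [13, Theorem 1.3] assumes (1.2), (1.3) and $\sum_k\omega_k|u_k^0|<\infty$. It states that the iterates converge to a solution, and that they do so Q-linearly if the OSP holds there.

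Other works obtain linear convergence for arbitrary $K$ from error bounds. For $N<\infty$, Bolte, Nguyen, Peypouquet and Suter [3] proved an R-linear rate for the iterates. Bello-Cruz, Li and Nghia [2] proved a Q-linear rate for $N<\infty$ with a line search, using the metric subregularity of polyhedral mappings. Van Treek, Peña, Vera and Zuluaga [12] proved a Q-linear rate for the iteration of a piecewise linear averaged map of $\mathbb{R}^N$ that has a fixed point, which covers constant step sizes. Both [2] and [12] rest on Hoffman's error bound [9]. For $N=\infty$ and a constant step size, Garrigos, Rosasco and Villa [7] showed that the iterates enter a finite-dimensional subspace. They then derived an R-linear rate from an error bound for convex piecewise polynomials.

The shortest route to the theorem of [13] that we can assemble from these works starts with the reduction to finite dimension in [7]. It then splits the space into polyhedra, applies Hoffman's bound on the pieces, and converts an estimate of the distance to the solution set into one of the distance to the limit. Here these last three steps are replaced by one short direct argument, Lemma 2.3. We use no error bound theorem, no prior convergence theorem, and no estimate of the values $F(u^n)$. The result is the following.

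**Theorem 1.1.** *Assume* (1.2) *and* (1.3). *For every $u^0\in l_N^2$, the sequence $\{u^n\}$ of Algorithm 1 converges in norm to a solution $u^*$ of* (1.1), *and there are $\lambda\in(0,1)$ and $M\in\mathbb{N}$ such that*

$$\|u^{n+1}-u^*\|\le\lambda\|u^n-u^*\|\quad\text{for all }n>M.$$

Theorem 1.1 contains [13, Theorem 1.3]. The contribution is the proof, since the fact that linear convergence needs no structural condition on $K$ is due to the works above. Unlike the error bound approach, our argument does not estimate $\lambda$.

Two ideas in the proof are borrowed. The use of the residual term in a nonexpansiveness inequality to identify the support comes from Hale, Yin and Zhang [8] and from [7, Theorem 3.9 and Corollary 4.1]; Lemmas 2.1 and 2.2 adapt it to signs and variable steps. The final computation in Lemma 2.3 is the observation that a convergent Fejér monotone sequence approaches its limit along normal directions to the target set; see Rockafellar [10] and Bauschke, Krishan Lal and Wang [1]. Everything we need from these ideas is proved below.

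Section 2 contains the proof. Section 3 gives an example in which the OSP fails, and one showing that (1.2) cannot be weakened to $\omega_k>0$.

## 2 Proof of Theorem 1.1

Let $S$ be the solution set of (1.1). Put $\operatorname{Sign}(t):=\{\operatorname{sign}(t)\}$ for $t\ne0$ and $\operatorname{Sign}(0):=[-1,1]$, and define

$$G(u):=\{p\in l_N^2:\ p_k\in\omega_k\operatorname{Sign}(u_k)\text{ for all }k\}.$$

Since $\operatorname{Sign}$ is nondecreasing,

$$\langle u-z,\,p-q\rangle\ge0\quad\text{whenever }p\in G(u),\ q\in G(z). \tag{2.1}$$

We recall why $S\neq\emptyset$ and why the usual optimality condition holds:

$$z\in S\iff K^*(h-Kz)\in G(z). \tag{2.2}$$

The function $F$ is weakly lower semicontinuous, being a supremum of continuous convex functions. Also $F(0)<\infty$ and $F(u)\ge\underline{\omega}\|u\|$, so $F$ has a minimizer. Varying one coordinate at a time gives "$\Rightarrow$" in (2.2). Conversely, if $q:=K^*(h-Kz)\in G(z)$, then the convex function $\frac12\|Ku-h\|^2+\langle q,u\rangle$ lies below $F$, equals $F$ at $z$, and has zero gradient at $z$. Hence $z\in S$.

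Fix any $\bar u\in S$. Following a familiar description of solution sets (see, e.g., [14]), put

$$v:=K^*(h-K\bar u),\qquad C:=\{u\in l_N^2:v\in G(u)\},\qquad Z:=\{u\in C:Ku=K\bar u\}.$$

By (2.2), we have $\bar u\in Z\subseteq S$ and $|v_k|\le\omega_k$ for all $k$. Thus membership in $C$ depends only on signs:

$$u\in C\iff v_k=\omega_k\operatorname{sign}(u_k)\ \text{ whenever }u_k\ne0. \tag{2.3}$$

In particular, $C$ is closed. Since $v\in l_N^2$, we have $|v_k|\le\underline{\omega}/2$ for all but finitely many $k$. By (1.2), this has two consequences:

(a) there is a finite set of indices outside which all vectors of $C$ vanish;

(b) there is $\delta>0$ such that each of the numbers $\omega_k\pm v_k$ is either $0$ or at least $\delta$.

Finally, the definition of soft thresholding gives $(x-\mathbf{S}_{s\omega}(x))/s\in G(\mathbf{S}_{s\omega}(x))$ for $s>0$. Therefore

$$p^n:=\frac{u^n-u^{n+1}}{s_n}+K^*(h-Ku^n)\in G(u^{n+1}). \tag{2.4}$$

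**Lemma 2.1.** *Let $\alpha:=\underline{s}\,(2-\overline{s}\|K\|^2)>0$. For all $z\in Z$ and $n\ge0$,*

$$\|u^{n+1}-z\|^2+\underline{s}^2\|p^n-v\|^2+\alpha\|K(u^n-z)\|^2\le\|u^n-z\|^2. \tag{2.5}$$

*In particular, $\|u^n-z\|$ is nonincreasing in $n$ (Fejér monotonicity).*

*Proof.* Write $e:=u^n-z$. Since $v=K^*(h-Kz)$, the definition of $p^n$ gives

$$(u^{n+1}-z)+s_n(p^n-v)=e-s_nK^*Ke.$$

Take squared norms. On the left, the cross term is nonnegative by (2.1), because $p^n\in G(u^{n+1})$ and $v\in G(z)$. On the right we get

$$\|e\|^2-2s_n\|Ke\|^2+s_n^2\|K^*Ke\|^2\le\|e\|^2-\alpha\|Ke\|^2.\qquad\square$$

**Lemma 2.2.** *We have $u^n\in C$ for all large $n$, and $\{u^n\}$ converges in norm to a point $u^*\in Z$.*

*Proof.* Summing (2.5) with $z=\bar u$ shows that $\{u^n\}$ is bounded, $p^n\to v$ and $Ku^n\to K\bar u$. Let $n$ be so large that $\|p^n-v\|<\delta$. If $u_k^{n+1}\ne0$, then (2.4) gives

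$$|\omega_k\operatorname{sign}(u_k^{n+1})-v_k|=|p_k^n-v_k|<\delta,$$

so the left side is zero by (b). Hence $u^{n+1}\in C$ by (2.3).

By (a), a subsequence of $\{u^n\}$ converges in norm to some $u^*\in C$. Since $Ku^*=K\bar u$, we have $u^*\in Z$. Then $\|u^n-u^*\|$ is nonincreasing, so the whole sequence converges to $u^*$. $\square$

The next lemma gives the rate. The idea is that if the iterates approached $u^*$ along a direction in $\ker K$, there would be another solution in that direction, and they would have to move away from it to reach $u^*$.

**Lemma 2.3.** *There are $c>0$ and $M\in\mathbb{N}$ such that*

$$\|K(u^n-u^*)\|\ge c\,\|u^n-u^*\|\quad\text{for all }n>M.$$

*Proof.* Suppose not. By Lemma 2.2 and (a), there is then a subsequence along which $u^n\in C$, $t_n:=\|u^n-u^*\|>0$, and

$$d^n:=\frac{u^n-u^*}{t_n}\to d,\qquad\text{with }\|d\|=1\text{ and }Kd=0.$$

As $u^*$ has finite support, we can fix $r>0$ smaller than every nonzero $|u_k^*|$. The $k$th coordinate of $u^*+rd^n$ has the sign of $u_k^*$ if $u_k^*\ne0$, and the sign of $u_k^n$ if $u_k^*=0$. Both $u^*$ and $u^n$ lie in $C$, so $u^*+rd^n\in C$ by (2.3). Since $C$ is closed and $Kd=0$, it follows that

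$$z:=u^*+rd\in Z.$$

By Lemma 2.1, $\|u^n-z\|$ is nonincreasing, so it is never below its limit $\|u^*-z\|=r$. But $t_n\to0$ and $\langle d^n,d\rangle\to1$, so for large $n$ in the subsequence

$$\|u^n-z\|^2=\|t_nd^n-rd\|^2=r^2-t_n\big(2r\langle d^n,d\rangle-t_n\big)<r^2.$$

This is a contradiction. $\square$

*Proof of Theorem 1.1.* By Lemma 2.2, $u^n\to u^*\in Z\subseteq S$. Take $c$ and $M$ from Lemma 2.3, and decrease $c$ if necessary so that $\alpha c^2<1$. Then (2.5) with $z=u^*$ gives

$$\|u^{n+1}-u^*\|^2\le(1-\alpha c^2)\|u^n-u^*\|^2\quad\text{for all }n>M.$$

This is the assertion with $\lambda:=\sqrt{1-\alpha c^2}$. $\square$

## 3 Examples

The two examples below concern the scope of Theorem 1.1 and are not used in its proof. In the first, Theorem 1.1 applies although the OSP fails.

**Example 3.1.** Take $N=2$, $H=\mathbb{R}$, $Ku=u_1+u_2$, $h=2$ and $\omega=(1,1)$. This is the first block of [13, Example 3.2], but we start from $u^0=(2,0)$. Let the step sizes satisfy (1.3), so that $\overline{s}<1$.

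If $u^n=(1+a,0)$ with $0<a\le1$, then

$$u^{n+1}=\mathbf{S}_{s_n\omega}\big(1+a+s_n(1-a),\ s_n(1-a)\big)=\big(1+(1-s_n)a,\ 0\big).$$

Hence $u^n\to u^*=(1,0)$, with $\|u^{n+1}-u^*\|=(1-s_n)\|u^n-u^*\|$.

Here $J=\{1,2\}$ and $u_2^*=0$, so the only candidates for $I$ in the OSP are $\{2\}$ and $\{1,2\}$. The first violates orthogonality and the second violates injectivity.

The second example shows that, when $N=\infty$, positivity of the weights is not enough.

**Example 3.2.** Take $H=l^2$, $(Ku)_k=u_k/k$, $h_k=1/k$ and $\omega_k=1/k^2$. Then

$$F(u)-F(0)=\frac12\|Ku\|^2+\sum_{k=1}^\infty\frac{|u_k|-u_k}{k^2},$$

so $0$ is the only solution. Choose $s_n\equiv1$ and $u_k^0=1/k$. Condition (1.3) holds since $\|K\|=1$, and $\sum_k\omega_k|u_k^0|<\infty$. Algorithm 1 gives

$$u_k^n=\frac1k\Big(1-\frac1{k^2}\Big)^n\quad\text{for }n\ge1.$$

Thus $\liminf_n\|u^n\|^{1/n}\ge1-k^{-2}$ for every $k$, and no linear rate holds.
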